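\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\tool}{\textsf{Trans}\xspace}
\newcommand{\Cl}{\mathit{Clauses}}
\newcommand{\init}{\mathit{init}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\aux}{\mathit{aux}}
\newcommand{\dwf}{\mathit{dwf}}
\newcommand{\Fair}{\mathit{Fair}}
\newcommand{\pc}{\mathit{pc}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1:}}

\begin{document}

\title{A Short Proof that $CTL^*$ Verification\\
Reduces to Existential Horn Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof that the translation system \tool
of Carelli and Grumberg is sound and relatively complete.

\tool turns a possibly infinite-state program with fairness conditions and a
$CTL^*$ specification into Existential Horn Clauses (EHCs). The theorem says
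that the clauses are satisfiable iff the program meets the specification, where
predicates may be interpreted by arbitrary relations, definable or not.

We prove it for the unchanged translation and for every order of applying its
rules. Both directions come from a single induction. One lemma on boolean
recurrences covers all temporal operators under both path quantifiers, and
Ramsey's theorem is not needed. The corresponding theorem on synthesis from
partial programs follows at once.
\end{abstract}

\section{Introduction}

This work simplifies the proof that $CTL^*$ verification of infinite-state
programs reduces to the satisfiability of Existential Horn Clauses (EHCs).

EHCs~\cite{BPR13} are Horn clauses that may have existential quantifiers in
their heads and may require a relation to be disjunctively well-founded. The
first feature selects a path, and the second forces progress along it. Carelli
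and Grumberg~\cite{CG24} showed that this suffices for all of $CTL^*$. Their
translation system \tool has eight rules, which map a program $D$ and a
specification $\phi$ to a set of EHCs. Their main result
\cite[Theorems~2 and~3]{CG24} is that this set is satisfiable iff
$D\models\phi$. Completeness is \emph{relative}: the satisfying relations need
not be definable in the background theory.

The proof in~\cite{CG24} consists of two inductions, one for each direction,
with eleven cases each. Twelve of these 22 cases concern temporal operators.
Soundness also uses the termination theorem of Podelski and
Rybalchenko~\cite{PR04}, which they derive from Ramsey's theorem. We shorten the
argument in three ways.

First, we eliminate fresh predicates by equivalences. Outside Rule~7, every
fresh predicate has a best interpretation, either the largest or the least one
allowed. Substituting it proves soundness and completeness together. Thus there
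is one induction, and Rule~7 is its only case with two separate directions.

Second, the twelve temporal cases become one lemma. The constraints for $X$, $G$
and $U$ are all instances of the recurrence $x_i=b_i\vee(a_i\wedge x_{i+1})$.
If two solutions differ at some position, then both are constant from there on,
and one of them is unfair. Hence the fair solution is unique.

Third, the one fact needed about disjunctive well-foundedness has a direct proof
of a few lines. As a result, our proof relies on no cited theorem.

The induction allows uninterpreted predicates inside the program, so it also
yields the synthesis theorems \cite[Theorems~4 and~5]{CG24}. Along the way we
correct the interpretation given in~\cite{CG24} for the completeness of Rule~7
(see Section~\ref{sec:case}). We do not alter the translation, and we do not
revisit the bound on its size \cite[Theorem~1]{CG24}.

\subsubsection{Related work}

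The closest work is~\cite{CG24}, which contains the only other proof of the
theorem that we know. All the rules below are taken from it. For Rule~7 we also
keep its soundness argument and its idea of following shortest paths through
fair states. The decomposition into basic formulas and the replacement of
temporal subformulas by boolean variables come from Kesten and
Pnueli~\cite{KP05}. Earlier translations to EHCs handle CTL and
CTL+FO~\cite{BBR14,BPR16}. The recent reductions to termination
in~\cite{LRG26,LEPS26} concern linear-time properties.

The ingredients of our proof are known, and our contribution is to combine them
into a short argument. Replacing a monotonically occurring predicate by its
extremal value is the idea of Ackermann's lemma~\cite{Ack35}. Hetzl and
Kloibhofer~\cite{HK21} develop this view for constrained Horn clauses and Hoare
logic.

Lemma~\ref{lem:label} is the standard correctness property of temporal tableaux;
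see~\cite{CGH97,KP05} and \cite[Lemmas~1 and~2]{Padon21}. Reading it as the
uniqueness of a backward deterministic run is in the spirit of Carton and
Michel~\cite{CM03}.

Lemma~\ref{lem:dwf} is the theorem of~\cite{PR04}, and the case of a transitive
union of two relations appears in Geser's thesis~\cite{Geser90}. The statement
on which we induct is the Weak H-closure Theorem of Steila and
Yokoyama~\cite{SY16}, who show that it is strictly weaker than Ramsey's theorem
for pairs in the sense of reverse mathematics. We prove it by the folklore
``peak'' argument for extracting monotone subsequences.

\section{Preliminaries}

\subsection{Existential Horn clauses (EHC)}

Fix a first-order theory $\mathcal T$ and the domain over which it is
interpreted. Boolean variables take the values $0$ and $1$. An \emph{assertion}
is a boolean combination of $\mathcal T$-constraints and atoms $p(u)$, where $p$
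is an uninterpreted predicate. A \emph{clause} has one of the forms
\[
  \alpha\rightarrow\exists w:\beta
  \qquad\text{and}\qquad \dwf(r).
\]
Here $\alpha,\beta$ are assertions, $w$ is a possibly empty tuple of variables,
all other variables are universally quantified, and $r$ is an uninterpreted
predicate on pairs of tuples.

As in~\cite{CG24}, negation and disjunction are abbreviations, since the strict
syntax of EHCs allows only conjunctions of constraints and atoms. To remove
them, give each subformula a fresh name. The name of a constraint or a
conjunction is fixed by two implications. The name $\bar p$ of $\neg p$ is fixed
by the following clauses, where $h$ is fresh and $z$ is boolean:
\begin{gather*}
 p(u)\wedge\bar p(u)\rightarrow\bot,\qquad \top\rightarrow\exists z:h(u,z),\\
 h(u,0)\rightarrow p(u),\qquad h(u,1)\rightarrow\bar p(u).
\end{gather*}

\subsubsection*{Semantics}
An \emph{interpretation} assigns to each uninterpreted predicate an arbitrary
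relation of the right arity. Once it is fixed, we identify an assertion with the
set of tuples that satisfy it. A relation $r$ is \emph{well-founded} if it has
no infinite chain, that is, no sequence $s_0,s_1,\ldots$ with $r(s_i,s_{i+1})$
for all $i$. The clause $\dwf(r)$ holds if $r$ is \emph{disjunctively
well-founded}, meaning that finitely many well-founded relations cover it. A set
of clauses is \emph{satisfiable} if some interpretation makes all of them true.

\begin{lemma}\label{lem:dwf}
A transitive relation is disjunctively well-founded iff it is well-founded.
\end{lemma}

\begin{proof}
A well-founded relation covers itself. Conversely, an infinite chain
$s_0,s_1,\ldots$ of a transitive relation has all pairs $(s_i,s_j)$ with $i<j$
in the relation. So it suffices to show that no infinite sequence has all these
pairs in a union $r_1\cup\dots\cup r_l$ of well-founded relations.

Take a counterexample with $l$ least. Clearly $l\ge1$. Call an index $i$
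\emph{final} if there is no $j>i$ with $r_l(s_i,s_j)$. If we start at any index
and keep jumping forward along $r_l$, we must stop, and we stop at a final
index. Hence there are infinitely many final indices. The subsequence they
select is a counterexample for $r_1,\dots,r_{l-1}$, a contradiction. \qed
\end{proof}

\subsection{$CTL^*$ verification}

\noindent\textbf{Programs.}
A program $D=(v,\init,\nxt,J)$ consists of variables $v$, assertions $\init(v)$
and $\nxt(v,v')$, and a finite set $J=\{J_1,\dots,J_k\}$ of assertions over $v$,
its fairness conditions. We write $D[a]$ for $D$ with $\init$ replaced by $a$.

A \emph{state} is a valuation of $v$. A \emph{path} is an infinite sequence
$\pi=s_0,s_1,\ldots$ with $\nxt(s_i,s_{i+1})$ for all $i$, and $\pi^i$ is its
suffix from $s_i$. A state may have no successor or infinitely many. A path is
\emph{fair} if it visits each $J_i$ infinitely often. Let $\Fair$ be the set of
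states in which a fair path starts. Fairness does not depend on the first state
of a path, so
\begin{equation}\label{eq:fair}
 s\in\Fair \quad\text{iff}\quad s\text{ has a successor in }\Fair .
\end{equation}

\noindent\textbf{Specifications.}
State formulas $\phi$ and path formulas $\psi$ are given by the following
grammar, in which $c$ is an assertion. Negation occurs only inside assertions.
\begin{align*}
 \phi&::=c\mid\phi\wedge\phi\mid\phi\vee\phi\mid
        E\psi\mid A\psi\mid E_f\psi\mid A_f\psi\\
 \psi&::=\phi\mid\psi\wedge\psi\mid\psi\vee\psi\mid
        X\psi\mid G\psi\mid\psi\,U\,\psi
\end{align*}
A path $\pi$ satisfies a state formula if its first state does. It satisfies
$X\psi$ if $\pi^1\models\psi$, and $G\psi$ if $\pi^i\models\psi$ for all $i$. It
satisfies $\psi_1U\psi_2$ if there is $j$ with $\pi^j\models\psi_2$ and
$\pi^i\models\psi_1$ for all $i<j$. The quantifiers $E,A$ range over all paths
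from the current state, and $E_f,A_f$ over the fair ones. A formula is
\emph{basic} if it is a path quantifier applied to a formula without path
quantifiers.

\medskip\noindent\textbf{The verification problem.}
Let $\sem{\phi}_D$ be the set of states of $D$ that satisfy $\phi$. This set
does not depend on $\init$. The problem $(D,\phi)$ asks whether
$\init\subseteq\sem{\phi}_D$, which is written $D\models\phi$.

The uninterpreted predicates that occur in $D$ or $\phi$ are the
\emph{parameters} of the problem, and the notions above are relative to an
interpretation of them. An ordinary verification problem has no parameters, but
the subproblems created by the translation do.

\section{Reducing $CTL^*$ verification to EHC satisfiability}

We recall the rules of \tool with their numbering in~\cite{CG24}. They define a
set $\Cl(D,\phi)$ recursively. Every predicate or boolean variable that a rule
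introduces is fresh. The notation $\phi(\theta)$ marks the occurrences of a
subformula $\theta$, and $\phi(\gamma)$ is the result of replacing them by
$\gamma$. The letters $c,c_1,c_2$ denote assertions over $v$.

\step{Rule 1} If $\phi_1$ is basic, then
\[
 \Cl(D,\phi_2(\phi_1))=\Cl(D[\aux],\phi_1)\cup\Cl(D,\phi_2(\aux)),
\]
where $\aux$ is a predicate over $v$.

\step{Rule 2} If $Q\in\{A,E\}$ and $Q\psi$ is basic, then
\[
 \Cl(D,Q\psi)=\Cl((v,\init,\nxt,\emptyset),Q_f\psi).
\]

\step{Rules 3, 4 and 5} Let $\theta$ be one of the formulas in this table.
\[
\begin{array}{c@{\qquad}l@{\qquad}l@{\qquad}l}
 \text{Rule}&\theta&\text{equation}&\text{fairness condition}\\ \hline
 3&Xc&x\leftrightarrow c(v')&\text{none}\\
 4&Gc&x\leftrightarrow (c(v)\wedge x')&x\vee\neg c(v)\\
 5&c_1Uc_2&x\leftrightarrow (c_2(v)\vee(c_1(v)\wedge x'))&\neg x\vee c_2(v)
\end{array}
\]
The program $D_\theta$ is obtained from $D$ by adding the boolean variable $x$,
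conjoining the equation to $\nxt$, and adding the fairness condition to $J$. Its
initial condition is still $\init(v)$, which leaves $x$ free. For basic formulas
the rules are
\begin{align*}
 \Cl(D,A_f\psi(\theta))&=\Cl(D_\theta,A_f\psi(x)),\\
 \Cl(D,E_f\psi(\theta))&=\Cl(D_\theta[\aux],E_f\psi(x))\\
   &\qquad\cup\{\init(v)\rightarrow\exists x:\aux(v,x)\}.
\end{align*}

\step{Rule 6} If $k\ge1$, then $\Cl(D,A_fc)$ consists of
\begin{gather*}
 \init(v)\wedge\neg c(v)\rightarrow p(v),\qquad
 p(v)\wedge\nxt(v,v')\rightarrow p(v'),\\
 \nxt(v,v')\rightarrow t(v,v'),\qquad
 t(v,v')\wedge\nxt(v',v'')\rightarrow t(v,v''),\\
 p(v_0)\wedge\bigwedge_{i=1}^{k}\bigl(t(v_{i-1},v_i)\wedge J_i(v_i)\bigr)
   \rightarrow r(v_0,v_k),\qquad \dwf(r).
\end{gather*}
If $J=\emptyset$, the fifth clause is replaced by
$p(v)\wedge t(v,v')\rightarrow r(v,v')$.

\step{Rule 7} If $k\ge1$, then $\Cl(D,E_fc)$ consists of
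$\init(v)\rightarrow c(v)\wedge q_1(v)$ and, for $1\le i\le k$, the clauses
\begin{gather*}
 q_i(v)\rightarrow\exists v':\nxt(v,v')\wedge
   \bigl((J_i(v)\wedge q_{i+1}(v'))\vee(r_i(v,v')\wedge q_i(v'))\bigr),\\
 r_i(v,v')\wedge r_i(v',v'')\rightarrow r_i(v,v''),\qquad \dwf(r_i),
\end{gather*}
where $q_{k+1}$ stands for $q_1$. We call the first displayed clause the
\emph{step clause}. If $J=\emptyset$, there are just two clauses:
\[
 \init(v)\rightarrow c(v)\wedge q_1(v),\qquad
 q_1(v)\rightarrow\exists v':\nxt(v,v')\wedge q_1(v').
\]

\step{Rule 8} $\Cl(D,c)=\{\init(v)\rightarrow c(v)\}$.

\begin{remark}
The rules leave choices, and $\Cl(D,\phi)$ denotes the result of any finite run.
Such a run exists. Some rule always applies, even if Rule~1 is restricted to
proper subformulas. With this restriction, and with an assertion counted as one
symbol, every recursive call shortens the formula except that of Rule~2, which
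cannot be applied twice in a row.
\end{remark}

\subsection{The temporal rules}

Let $\theta$ be as in Rules~3--5 and let $\pi=s_0,s_1,\ldots$ be a path of $D$.
A sequence of bits $x_0,x_1,\ldots$ is a \emph{labelling} of $\pi$ if
$(s_0,x_0),(s_1,x_1),\ldots$ satisfies the equation of $\theta$ at every step,
and the fairness condition of $\theta$, if there is one, infinitely often. Thus
the fair paths of $D_\theta$ are exactly the labelled fair paths of $D$.

\begin{lemma}\label{lem:label}
Every path $\pi$ of $D$ has exactly one labelling, and in it $x_i=1$ iff
$\pi^i\models\theta$.
\end{lemma}

\begin{proof}
The truth values of $\theta$ satisfy the equation, which is the one-step
expansion of $\theta$. They also meet the fairness condition at or after every
position $i$. Indeed, either $Gc$ holds at $i$ or $c$ fails at some $j\ge i$,
and either $c_1Uc_2$ fails at $i$ or $c_2$ holds at some $j\ge i$. So they form
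a labelling.

For uniqueness, write the equation along $\pi$ as
\[
 x_i=b_i\vee(a_i\wedge x_{i+1}),
\]
where $(a_i,b_i)$ is $(0,c(s_{i+1}))$ for $X$, is $(c(s_i),0)$ for $G$, and is
$(c_1(s_i),c_2(s_i))$ for $U$. Suppose two labellings $x,y$ have $x_i=1$ and
$y_i=0$. Then $b_i=0$, hence $a_i=x_{i+1}=1$, and hence $y_{i+1}=0$. Repeating
this, we get
\[
 x_j=a_j=1\quad\text{and}\quad y_j=b_j=0\qquad\text{for all }j\ge i.
\]
For $X$ this contradicts $a_i=0$. For $G$ the labelling $y$ never meets the
fairness condition from $i$ on, and for $U$ the labelling $x$ never does. \qed
\end{proof}

By the lemma, erasing $x$ is a bijection from the fair paths of $D_\theta$ to
those of $D$, and $x$ holds at the same positions as $\theta$. So if $\psi$ has
no path quantifiers, a fair path of $D_\theta$ satisfies $\psi(x)$ iff its image
satisfies $\psi(\theta)$. The fair paths from $s$ are the images of those from
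$(s,0)$ and $(s,1)$. Therefore
\begin{equation}\label{eq:lift}
\begin{aligned}
 s\in\sem{A_f\psi(\theta)}_D&\quad\text{iff}\quad
   (s,z)\in\sem{A_f\psi(x)}_{D_\theta}\text{ for both }z\in\{0,1\},\\
 s\in\sem{E_f\psi(\theta)}_D&\quad\text{iff}\quad
   (s,z)\in\sem{E_f\psi(x)}_{D_\theta}\text{ for some }z\in\{0,1\}.
\end{aligned}
\end{equation}

\subsection{Soundness and relative completeness}

Given an interpretation of the parameters of $(D,\phi)$, call $\Cl(D,\phi)$
\emph{solvable} if the predicates introduced by \tool can be interpreted so that
all clauses hold. For a problem without parameters this is satisfiability, and
the next theorem is then Theorems~2 and~3 of~\cite{CG24}.

\begin{theorem}[soundness and relative completeness]\label{thm:main}
Let $(D,\phi)$ be a verification problem, with any interpretation of its
parameters, and let $\Cl(D,\phi)$ be any set that \tool produces for it. This
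set is solvable, by relations that need not be definable, iff $D\models\phi$.
\end{theorem}

\begin{proof}
We use induction on the run of \tool, for all interpretations of the parameters
at once.

\step{Base} Rule~8 restates the definition of $D\models c$.

In Rules~6 and~7 we may assume $k\ge1$, because replacing $J=\emptyset$ by
$J=\{\top\}$ changes neither the fair paths nor solvability. In Rule~6 it only
adds a conjunct $\top$. In Rule~7 the step clause simplifies to the second
clause for $J=\emptyset$, and the two extra clauses hold with $r_1=\emptyset$.

\step{Rule 6} The five implications have a least solution. In it, $p$ is the set
of states reachable from $\init\setminus c$ in zero or more steps, and $t$ is
the transitive closure of $\nxt$. Further, $r(s,s')$ holds iff $s\in p$ and
there is a \emph{round} from $s$ to $s'$, that is, a sequence
$s=u_0,u_1,\dots,u_k=s'$ with $t(u_{i-1},u_i)$ and $u_i\in J_i$ for
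$1\le i\le k$. This $r$ is transitive: a round from $s$ to $s'$ gives $t(s,s')$,
so $s$ can replace $s'$ as the start of any round from $s'$.

The clause $\dwf(r)$ is preserved when $r$ shrinks, so only the least solution
needs to be tested. Hence
\begin{align*}
 \text{the clauses are solvable}
 &\iff r\text{ has no infinite chain}\\
 &\iff p\cap\Fair=\emptyset\\
 &\iff (\init\setminus c)\cap\Fair=\emptyset .
\end{align*}
The first equivalence is Lemma~\ref{lem:dwf}. For the second, infinitely many
consecutive rounds yield a fair path, and a fair path that starts in $p$ stays
in $p$ and can be cut into rounds. The third follows from~\eqref{eq:fair} and
the description of $p$. The last condition says that $D\models A_fc$.

\step{Rule 7} Here $D\models E_fc$ means $\init\subseteq c\cap\Fair$.

Take a solution. Each $r_i$ is well-founded by Lemma~\ref{lem:dwf}, and every
initial state lies in $c\cap q_1$. From such a state, build a path by applying
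the step clause repeatedly, keeping an index $i$ for which the current state is
in $q_i$. Each step either starts in $J_i$ and advances $i$ cyclically, or is an
$r_i$-step and keeps $i$. Steps of the second kind cannot continue forever. So
the index advances infinitely often, and the path is fair.

Conversely, let $\init\subseteq c\cap\Fair$. For $s\in\Fair$, let $d_i(s)$ be
the least number of steps from $s$ to $\Fair\cap J_i$. It is finite, since a
fair path stays in $\Fair$ and visits $J_i$. Put
\[
 q_i=\Fair,\qquad
 r_i=\{(s,s')\in\Fair\times\Fair : d_i(s')<d_i(s)\}.
\]
Then the clause for $\init$ holds, and $r_i$ is transitive and well-founded. For
the step clause, let $s\in\Fair$. If $d_i(s)=0$, then $s\in J_i$, and $s$ has a
successor in $\Fair$ by~\eqref{eq:fair}. Otherwise, the next state $s'$ on a
shortest route to $\Fair\cap J_i$ is in $\Fair$ by~\eqref{eq:fair}, and
$r_i(s,s')$ holds.

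\step{Induction step} A predicate $\aux$ introduced by a rule is a parameter of
its recursive calls. Different calls introduce disjoint sets of predicates. So
once $\aux$ is interpreted, the calls can be solved independently, and the
induction hypothesis applies to each.

\step{Rule 1} The clauses are solvable iff some set
$\aux\subseteq\sem{\phi_1}_D$ satisfies $\init\subseteq\sem{\phi_2(\aux)}_D$.
All operators of the grammar are monotone, so it suffices to test the largest
choice, $\aux=\sem{\phi_1}_D$. For this choice the condition is
$D\models\phi_2(\phi_1)$.

\step{Rule 2} Without fairness conditions all paths are fair, and $\psi$ has no
path quantifiers. So the problems on the two sides of the rule have the same
answer.

\step{Rules 3, 4 and 5} For $A_f$, the clauses are solvable iff
$\sem{A_f\psi(x)}_{D_\theta}$ contains both $(s,0)$ and $(s,1)$ for each
$s\in\init$. For $E_f$, they are solvable iff some
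$\aux\subseteq\sem{E_f\psi(x)}_{D_\theta}$ contains $(s,0)$ or $(s,1)$ for each
$s\in\init$, and again it suffices to test the largest $\aux$.
By~\eqref{eq:lift}, these conditions are $D\models A_f\psi(\theta)$ and
$D\models E_f\psi(\theta)$, respectively. \qed
\end{proof}

\section{Case study: a walk on the integers}\label{sec:case}

Consider a program with one integer variable $n$, the initial condition $\top$,
the transitions $n'=n+1\vee n'=n-1$, and the single fairness condition $n=0$. It
satisfies $E_f\top$. Every state is in $\Fair$ and $d_1(n)=|n|$, so our solution
for Rule~7 is
\[
 q_1(n)\equiv\top,\qquad r_1(n,n')\equiv|n'|<|n|.
\]

The example shows why we compare distances. In the completeness proof
of~\cite{CG24}, $r_i$ relates a state of $J_i$ to every fair state, and it
relates a state to its successor on a shortest path to $\Fair\cap J_i$. Here
that relation contains $(0,0)$, so it is not disjunctively well-founded. It also
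contains $(3,2)$ and $(2,1)$ but not $(3,1)$, so it is not transitive. Only this
witness needs to be changed, and the rule itself is correct.

\section{Synthesis from partial programs}

A \emph{partial program} $\langle P,H\rangle$ is a program $P$ over variables
$\{\pc\}\cup v_r$, where $\pc$ ranges over locations, together with a finite set
$H$ of holes. Following~\cite{CG24}, each hole $h$ receives a predicate $u_h$
and contributes a disjunct to the transition relation. A \emph{condition hole}
$h=\langle l,l_t,l_f\rangle$ contributes
\[
 \pc=l\wedge v_r'=v_r\wedge
 \bigl((u_h(v_r)\wedge\pc'=l_t)\vee(\neg u_h(v_r)\wedge\pc'=l_f)\bigr).
\]
An \emph{assignment hole} $h=\langle l,l'\rangle$ contributes
$\pc=l\wedge\pc'=l'\wedge u_h(v_r,v_r')$. Call the resulting program $P_U$.

A \emph{resolving function} $\Psi$ is an interpretation of the predicates $u_h$
under which the relation of every assignment hole is total. The synthesized
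program $P_\Psi$ is $P_U$ under this interpretation. For a specification $\phi$,
the set $\Delta(P,H,\phi)$ consists of $\Cl(P_U,\phi)$ and the clause
$\top\rightarrow\exists v_r':u_h(v_r,v_r')$ for each assignment hole $h$.

\begin{theorem}[synthesis]
Let $P$ and $\phi$ have no parameters. An interpretation $\Psi$ of the
predicates $u_h$ extends to an interpretation satisfying $\Delta(P,H,\phi)$ iff
$\Psi$ is a resolving function and $P_\Psi\models\phi$. In particular,
$\Delta(P,H,\phi)$ is satisfiable iff some resolving function $\Psi$, definable
or not, has $P_\Psi\models\phi$.
\end{theorem}

\begin{proof}
The added clauses say exactly that $\Psi$ is a resolving function. For the other
clauses, apply Theorem~\ref{thm:main} to $(P_U,\phi)$ with its parameters
interpreted by $\Psi$. \qed
\end{proof}

\section{Conclusion}

We have proved that \tool is sound and relatively complete, using two elementary
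lemmas and one induction, and have obtained the synthesis theorem as a
consequence. As in~\cite{CG24}, satisfiability is semantic. The theorems do not
assert that a solution can be written in the background theory, or that a solver
will find one.

\end{document}
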